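\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
\textbf{\Large A sharp moment condition in the Kagan characterization theorem on separable Banach spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider $m$ linear forms in $n$ independent or $Q$-independent random variables with values in a real separable Banach space $X$, with joint distribution in Kagan's class $\mathcal{D}_{m,m-1}$. Let the coefficients be injective bounded operators that are separated, i.e.\ the closures of the ranges of the columns have pairwise zero intersections. For every such $X$ we prove that the variables are Gaussian if their norms are integrable, and also if the joint characteristic functional of the forms does not vanish identically on any ball. A condition weaker than separation is in fact sufficient. For invertible coefficients neither separation nor a restriction on the distributions is needed. The moment condition is sharp: if $\dim X=\infty$, $n\ge3$ and $\Phi(t)=o(t)$ is nondecreasing, there are separated injective coefficients and independent non-Gaussian $\xi_i$ with $\mathbf{E}\Phi(\|\xi_i\|)<\infty$ for which the forms are independent. In particular, the theorem stated by M.~Myronyuk for reflexive spaces requires an additional hypothesis.
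\end{abstract}

\section{Introduction}

By the theorem of G.~Darmois and V.P.~Skitovich (\cite{Dar}, \cite{Ski}), independent real random variables are Gaussian as soon as two linear forms in them with nonzero coefficients are independent. In 1962 S.G.~Ghurye and I.~Olkin obtained the same conclusion for random vectors and nonsingular matrices (\cite{GO}, see also \cite[Sec.~3.2]{KLR}). W.~Krakowiak passed to separable Banach spaces and invertible operators (\cite{Kra}). A different proof of his result, and a version for $Q$-independent variables, are due to M.~Myronyuk (\cite{M08}, \cite{M21}).

A.~Kagan replaced independence of the forms by a weaker property. A random vector with $m$ components belongs to his class $\mathcal{D}_{m,m-1}$ if its characteristic function can be written as
\begin{equation}\label{D}
\hat\mu(f_1,\dots,f_m)=\prod_{j=1}^m R_j(f_1,\dots,f_m),
\end{equation}
where $R_j$ is continuous, $R_j(0)=1$, and $R_j$ does not depend on $f_j$. For $m=2$ this is independence of the components.

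\bigskip

\noindent\textbf{The Kagan theorem} (\cite{Kag}). \textit{If $m$ linear forms with nonzero coefficients in independent real random variables $\xi_1,\dots,\xi_n$ make up a vector of the class $\mathcal{D}_{m,m-1}$, then each $\xi_i$ is Gaussian.}

\bigskip

Group analogues were found by S.V.~Lisyanoi (\cite{Lis}) and G.M.~Feldman (\cite{Fe}), and Banach spaces were studied by Myronyuk in \cite{M22}. The setting there is as follows. Let $X$ be a real separable Banach space, let $m,n\ge2$, and let $A_{ji}$ be injective bounded operators in $X$. For random variables $\xi_i$ with values in $X$ put
\begin{equation}\label{L}
L_j=A_{j1}\xi_1+\dots+A_{jn}\xi_n,\quad j=1,\dots,m,\qquad \mathbf{L}=(L_1,\dots,L_m).
\end{equation}
The class $\mathcal{D}_{m,m-1}$ is defined by (\ref{D}) with $f_j\in X^*$. The ranges $G_i=\{(A_{1i}x,\dots,A_{mi}x):x\in X\}\subset X^m$ of the columns are subject to the separation condition of \cite{Fe}:
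\begin{equation}\label{sep}
\overline{G_i}\cap\overline{G_k}=\{0\},\quad i\ne k.
\end{equation}
Suppose that the $\xi_i$ are independent or $Q$-independent and $\mathbf{L}\in\mathcal{D}_{m,m-1}$. Theorems 2.1 and 2.2 of \cite{M22} state that the $\xi_i$ are Gaussian if $X$ is reflexive. Theorems 2.3 and 2.4 of \cite{M22} give this conclusion if $X$ is quasireflexive and the characteristic functionals have no zeros. That paper also asks for the largest class of spaces in which the first statement is valid.

We show that reflexivity and quasireflexivity play no role in this problem, and that what matters is the integrability of the variables. In the setting just described, the following holds for every real separable Banach space.

\begin{itemize}
\item All $\xi_i$ are Gaussian if $\mathbf{E}\|\xi_i\|<\infty$ for all $i$, and also if $\hat\mu_{\mathbf{L}}$ does not vanish identically on any ball. Here (\ref{sep}) can be relaxed to condition (\ref{weak}) below (Theorem \ref{main}). This contains Theorems 2.3 and 2.4 of \cite{M22}.
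\item If each column contains an operator with closed range, then all $\xi_i$ are Gaussian without (\ref{sep}) and without restrictions on the distributions (Corollary \ref{closed}). This extends the theorems of Ghurye--Olkin and Krakowiak to $m$ forms.
\item Under (\ref{sep}), each $\xi_i$ with integrable norm is Gaussian whatever the other variables are, and the number of non-Gaussian variables is zero or at least three (Theorem \ref{indiv}).
\item If $\dim X=\infty$ and $n\ge3$, the first moment cannot be replaced by $\mathbf{E}\Phi(\|\xi_i\|)$ for any nondecreasing $\Phi(t)=o(t)$, even if (\ref{sep}) holds and the forms are mutually independent (Theorem \ref{example}).
\end{itemize}

The last result applies to a Hilbert space. Thus Theorems 2.1 and 2.2 of \cite{M22} are not correct as stated; we refer to the arXiv version and locate the gap in Remark \ref{gap}. With no assumption on the distributions, their conclusion holds for all injective coefficients satisfying (\ref{sep}) exactly when $\dim X<\infty$ or $n=2$ (Corollary \ref{answer}). This answers the question of \cite{M22}.

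The elimination of unknown functions by finite differences in Lemma \ref{elim} follows \cite{Fe} and \cite{M22}. The idea of proving that the sum of the logarithms of the characteristic functions is a polynomial, and then using the Cram\'er theorem, comes from the proofs for two forms (\cite[Sec.~3.2]{KLR}, \cite{M21}). The counterexample uses a classical device going back to Gnedenko and Khinchin: characteristic functions that agree near zero become equal after multiplication by one with small support (see \cite[Ch.~XV, \S2]{Fel}).

\section{Notation and definitions}

Our reference for distributions on Banach spaces is \cite{VTC}. Let $Y$ be a real separable Banach space. We write $\langle y,f\rangle$ for the pairing of $Y$ and $Y^*$, $M^\perp\subset Y^*$ for the annihilator of $M\subset Y$, and $W_\perp\subset Y$ for the annihilator of $W\subset Y^*$. A random variable $\xi$ in $Y$ with distribution $\mu$ has characteristic functional $\hat\mu(f)=\mathbf{E}e^{\mathrm{i}\langle\xi,f\rangle}$, and $\bar\mu$ is the distribution of $-\xi$. We call $\xi$ Gaussian if every $\langle\xi,f\rangle$ is Gaussian, possibly degenerate. In this case $\mathbf{E}\|\xi\|^2<\infty$ by Fernique's theorem.

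Put $\Delta_h\psi(f)=\psi(f+h)-\psi(f)$. The difference $\Delta_{h_1}\cdots\Delta_{h_r}\psi(f)$ involves the values of $\psi$ at the points
$$f+h_S,\qquad h_S=\sum_{s\in S}h_s,\quad S\subset\{1,\dots,r\},$$
which we call its \textit{vertices}. A polynomial on $Y^*$ is a function $p$ such that $\Delta_h^lp=0$ for some $l$ and all $h$. If $p$ is continuous, then by Fr\'echet's theorem it is an ordinary polynomial of degree less than $l$ on each finite-dimensional subspace. Hence all its mixed differences of order $l$ vanish.

\begin{definition}[\cite{KS}, \cite{M21}]
Random variables $\xi_1,\dots,\xi_n$ in $X$ with distributions $\mu_i$ are $Q$-independent if their joint characteristic functional equals
$$\hat\mu_1(f_1)\cdots\hat\mu_n(f_n)\,e^{q(f_1,\dots,f_n)}$$
for a continuous polynomial $q$ on $(X^*)^n$ with $q(0)=0$.
\end{definition}

Independence is the case $q=0$. We need the theorems of Marcinkiewicz and Cram\'er only on the real line (see \cite[Ch.~1]{KLR}).

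\begin{proposition}\label{MC}
If the characteristic function of a distribution on $\mathbb{R}$ is the exponential of a polynomial in a neighborhood of zero, then this distribution and all its convolution factors are Gaussian.
\end{proposition}

Let $\tau$ be the topology on $Y^*$ of uniform convergence on compact subsets of $Y$. It is locally convex, and adjoints of bounded operators are $\tau$-continuous. The next two facts are standard.

\begin{proposition}\label{tau}
{\rm (a)} The $\tau$-closure of a linear subspace $W\subset Y^*$ is $(W_\perp)^\perp$.

{\rm (b)} For a random variable $\xi$ in $Y$, the map $f\mapsto\langle\xi,f\rangle$ is continuous from $\tau$ to convergence in probability. In particular, characteristic functionals are $\tau$-continuous.
\end{proposition}

Indeed, closed absolutely convex hulls of compact subsets of $Y$ are compact. So the dual of $(Y^*,\tau)$ is $Y$ by the Mackey--Arens theorem, and (a) follows from the Hahn--Banach theorem. Assertion (b) follows from the tightness of the distribution of $\xi$.

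\section{The main results}

Throughout this section $X$ is a real separable Banach space, $m,n\ge2$, and $\mathbf{L}$ is given by (\ref{L}). For injective bounded operators $A_{ji}$ put $T_ix=(A_{1i}x,\dots,A_{mi}x)$ and
$$Z=G_1+\dots+G_n,\qquad \|z\|_Z=\inf\Big\{\sum_i\|x_i\|:\ z=\sum_iT_ix_i\Big\}.$$
The space $Z$ is the quotient of $X^n$ by the closed subspace
$$N=\{(x_1,\dots,x_n):T_1x_1+\dots+T_nx_n=0\}.$$
So it is a separable Banach space, and it is continuously embedded in $X^m$. We regard $T_i$ as an injective bounded operator from $X$ to $Z$. Closure in $Z$ is denoted by $\mathrm{cl}$, while the bar still means closure in $X^m$. Put
$$F_i=\mathrm{cl}\,G_i,\qquad F_{ik}=\mathrm{cl}(G_i\cap F_k),\qquad H_j=\{z\in Z:z_j=0\},\qquad H=\bigcup_{j=1}^mH_j.$$
Injectivity of the coefficients gives $G_i\cap H=\{0\}$. We call the index $i$ \textit{regular} if $F_i\cap H=\{0\}$. Our condition on the coefficients is
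\begin{equation}\label{weak}
F_{ik}\cap H=\{0\},\quad i\ne k.
\end{equation}
Since $F_k\subset\overline{G_k}$, condition (\ref{sep}) implies $F_{ik}=\{0\}$ and hence (\ref{weak}). Since $F_{ik}\subset F_i$, condition (\ref{weak}) also holds if all indices are regular, however the $G_i$ intersect.

\begin{theorem}\label{main}
Let $X$ be a real separable Banach space and let $A_{ji}$ be injective bounded operators in $X$ satisfying $(\ref{weak})$. Let $\xi_1,\dots,\xi_n$ be $Q$-independent random variables in $X$ such that $\mathbf{L}\in\mathcal{D}_{m,m-1}$. The following are equivalent:

{\rm (i)} all $\xi_i$ are Gaussian;

{\rm (ii)} $\mathbf{E}\|\xi_i\|<\infty$ for every index $i$ that is not regular;

{\rm (iii)} $\hat\mu_{\mathbf{L}}$ does not vanish identically on any open ball of $(X^*)^m$.
\end{theorem}

We first derive a functional equation. Let $\mu_i$ be the distribution of $\xi_i$ and let $\nu_i=\mu_i*\bar\mu_i$, so that $\hat\nu_i=|\hat\mu_i|^2$. Computing $|\hat\mu_{\mathbf{L}}|^2$ from $Q$-independence and from (\ref{D}), we get
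\begin{equation}\label{E}
\prod_{i=1}^n\hat\nu_i(A_{1i}^*f_1+\dots+A_{mi}^*f_m)=e^{p(f_1,\dots,f_m)}\prod_{j=1}^m|R_j(f_1,\dots,f_m)|^2
\end{equation}
for all $f_j\in X^*$, where $p$ is a real continuous polynomial. Both sides have the same zeros as $\hat\mu_{\mathbf{L}}$. Put
$$\Omega=\{f\in Z^*:\hat\nu_i(T_i^*f)>0\ \mbox{for all }i\},$$
$$\psi_i(f)=\log\hat\nu_i(T_i^*f),\qquad \Psi(f)=\sum_{i=1}^n\psi_i(f),\qquad f\in\Omega.$$
The set $\Omega$ is $\tau$-open, and these functions are $\tau$-continuous. Fix a convex $\tau$-open set $U$ with $0\in U\subset\Omega$.

\begin{definition}
Let $\psi$ be a $\tau$-continuous real function on $U$. A finite list $(W_1,\dots,W_r)$ of linear subspaces of $Z^*$ annihilates $\psi$ if $\Delta_{h_1}\cdots\Delta_{h_r}\psi(f)=0$ whenever $h_s\in W_s$ and all vertices lie in $U$. The function $\psi$ is carried by a set $C\subset Z$ if it is annihilated by a list $(M_1^\perp,\dots,M_r^\perp)$, where the $M_s$ are closed subspaces of $Z$ contained in $C$. Repetitions in a list are allowed.
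\end{definition}

A list that annihilates $\psi$ still does so if we reorder it or add terms to it. We may also replace its terms by their $\tau$-closures. Indeed, the set of those $(f,h_1,\dots,h_r)$ for which all vertices lie in a given $\tau$-open set is open, and the difference is continuous on it.

\begin{lemma}\label{calc}
{\rm (a)} If $\psi$ is carried by $C$ and $\psi'$ by $C'$, then $\psi+\psi'$ is carried by $C\cup C'$.

{\rm (b)} If $\psi$ is carried both by $C$ and by $C'$, then it is carried by $C\cap C'$.
\end{lemma}

\textbf{Proof.} For (a), join the two lists. To prove (b), we first verify the following rule:
\begin{quote}
$(*)$ if $(W,W_2,\dots,W_r)$ and $(W',W_2,\dots,W_r)$ annihilate $\psi$, then so does $(W+W',W_2,\dots,W_r)$.
\end{quote}
Fix $h_s\in W_s$, $s\ge2$. The function $\chi=\Delta_{h_2}\cdots\Delta_{h_r}\psi$ is defined on the convex $\tau$-open set
\begin{equation}\label{Uprime}
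U'=\bigcap_{S\subset\{2,\dots,r\}}(U-h_S).
\end{equation}
Let $h\in W$, $h'\in W'$, and let $f$ and $f+h+h'$ lie in $U'$. The segment between these points is a compact subset of $U'$, and $U'$ meets $f+\mathrm{span}\{h,h'\}$ in a relatively open set. So for large $k$ the path from $f$ to $f+h+h'$ with alternating steps $h/k$ and $h'/k$ stays in $U'$. No step changes the value of $\chi$, which proves $(*)$.

Now let the lists $(M_a^\perp)_a$ and $({M'_b}^\perp)_b$ annihilate $\psi$, where $M_a\subset C$ and $M'_b\subset C'$. Fill each cell $(a,b)$ of a rectangular table with either $M_a^\perp$ or ${M'_b}^\perp$. If the first choice is made at least once in every row, the table contains the whole first list. Otherwise one of its rows is the second list. Thus every such table, regarded as a list, annihilates $\psi$. Applying $(*)$ to one cell after another, we find that the list $(M_a^\perp+{M'_b}^\perp)_{a,b}$ annihilates $\psi$. By Proposition \ref{tau}, the $\tau$-closures of its terms are $(M_a\cap M'_b)^\perp$, and $M_a\cap M'_b\subset C\cap C'$. $\square$

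\begin{lemma}\label{elim}
The function $\psi_i$ is carried by $F_i$, and $\Psi$ is carried by $H$. Moreover, for each $i$ there are subspaces $M_1,\dots,M_r$, each equal to $\{0\}$, to some $H_j$ or to some $F_k$ with $k\ne i$, such that
\begin{equation}\label{one}
\Delta_{h_1}\cdots\Delta_{h_r}\psi_i(f)=0,\qquad h_s\in M_s^\perp,
\end{equation}
whenever all vertices lie in $\Omega$.
\end{lemma}

\textbf{Proof.} Since $F_i^\perp=\mathrm{Ker}\,T_i^*$, shifts by elements of $F_i^\perp$ do not change $\psi_i$. This is the first assertion.

Let $\rho:(X^*)^m\to Z^*$ be the restriction map and let $V_j$ be the $j$th coordinate subspace of $(X^*)^m$. Then $T_i^*\rho(f_1,\dots,f_m)=\sum_jA_{ji}^*f_j$. By Proposition \ref{tau}, the range of $\rho$ is $\tau$-dense in $Z^*$, and $\rho(V_j)$ is $\tau$-dense in $H_j^\perp$. On $\rho^{-1}(\Omega)$ all factors in (\ref{E}) are positive, and
$$\Psi\circ\rho=p+\sum_{j=1}^m\log|R_j|^2.$$
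A difference with step in $V_j$ removes the $j$th term of the sum, and for some $l$ any $l$ differences remove $p$. Hence
\begin{equation}\label{all}
\Delta_{h_1}\cdots\Delta_{h_m}\Delta_{g_1}\cdots\Delta_{g_l}\Psi(f)=0
\end{equation}
if $h_j\in\rho(V_j)$, the elements $f,g_1,\dots,g_l$ are in the range of $\rho$, and all vertices lie in $\Omega$. By continuity, (\ref{all}) holds for all $h_j\in H_j^\perp$ and $f,g_1,\dots,g_l\in Z^*=\{0\}^\perp$ with vertices in $\Omega$. So $\Psi$ is carried by $H$.

Finally, for each $k\ne i$ apply to (\ref{all}) one more difference, with step in $F_k^\perp$. This removes all $\psi_k$ with $k\ne i$ and gives (\ref{one}). $\square$

\medskip

The next lemma is the only place where conditions on the distributions are used. It allows us to intersect the subspaces $M_s$ with $G_i$ itself rather than with its closure.

\begin{lemma}\label{key}
If $\mathbf{E}\|\xi_i\|<\infty$, or if $\Omega$ is $\tau$-dense in $Z^*$, then $\psi_i$ is carried by $\bigcup_{k\ne i}F_{ik}$.
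\end{lemma}

\textbf{Proof.} Take $M_1,\dots,M_r$ from Lemma \ref{elim}. Since $G_i\cap H_j=\{0\}$, each $\mathrm{cl}(G_i\cap M_s)$ is $\{0\}$ or some $F_{ik}$ with $k\ne i$. So it suffices to show that $\psi_i$ is annihilated by
\begin{equation}\label{list}
\big((G_i\cap M_1)^\perp,\dots,(G_i\cap M_r)^\perp\big).
\end{equation}

Suppose first that $\mathbf{E}\|\xi_i\|<\infty$. Then $\int\|x\|\,d\nu_i(x)<\infty$, and the Bochner integral
$$v(f)=-\frac1{\hat\nu_i(T_i^*f)}\int_X x\,\sin\langle T_ix,f\rangle\,d\nu_i(x),\qquad f\in U,$$
is an element of $X$. Since $\nu_i$ is symmetric, dominated convergence shows that the derivative of $\psi_i$ at $f$ in a direction $h\in Z^*$ is $\langle T_iv(f),h\rangle$.

Let a list $(M^\perp,W_2,\dots,W_r)$ annihilate $\psi_i$, where $M$ is a closed subspace of $Z$. Fix $h_s\in W_s$, $s\ge2$, and consider $\chi=\Delta_{h_2}\cdots\Delta_{h_r}\psi_i$ on the set $U'$ of (\ref{Uprime}). Its derivative at $f$ in the direction $h$ is $\langle y(f),h\rangle$, where
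$$y(f)=T_i\,\Delta_{h_2}\cdots\Delta_{h_r}v(f)\in G_i.$$
This derivative is zero for all $h\in M^\perp$, and therefore $y(f)\in G_i\cap M$. Hence the derivative is zero throughout $U'$ for all $h\in(G_i\cap M)^\perp$. As $U'$ is convex, $\chi(f+h)=\chi(f)$ for such $h$ whenever $f,f+h\in U'$. Thus the term $M^\perp$ of the list can be replaced by $(G_i\cap M)^\perp$. Starting from (\ref{one}) and doing this for each term in turn, we arrive at (\ref{list}).

Now suppose that $\Omega$ is $\tau$-dense. Fix $h_s\in M_s^\perp$ and put $u_s=T_i^*h_s$. By (\ref{one}),
\begin{equation}\label{mult}
\prod_{|S|\ \mathrm{even}}\hat\nu_i(T_i^*f+u_S)=\prod_{|S|\ \mathrm{odd}}\hat\nu_i(T_i^*f+u_S)
\end{equation}
for all $f\in\bigcap_S(\Omega-h_S)$, where $S$ runs over the subsets of $\{1,\dots,r\}$. A finite intersection of dense open sets is dense, so (\ref{mult}) holds for all $f\in Z^*$. Both sides are $\tau$-continuous functions of $u_1,\dots,u_r\in X^*$. Since $(T_i^*(M_s^\perp))_\perp=T_i^{-1}(M_s)$, Proposition \ref{tau} extends (\ref{mult}) to all $u_s\in(T_i^{-1}(M_s))^\perp$. In particular, we may take $u_s=T_i^*h_s$ with any $h_s\in(G_i\cap M_s)^\perp$. Taking logarithms when all vertices lie in $U$, we see that (\ref{list}) annihilates $\psi_i$. $\square$

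\begin{lemma}\label{gauss}
Let $I\subset\{1,\dots,n\}$. If $\sum_{i\in I}\psi_i$ is carried by $\{0\}$, then $\xi_i$ is Gaussian for every $i\in I$.
\end{lemma}

\textbf{Proof.} Fix $f\in Z^*$. On an interval around zero the function $t\mapsto\sum_{i\in I}\psi_i(tf)$ is continuous and its differences of some order vanish. So it is a polynomial there. Proposition \ref{MC}, applied to the characteristic function $\prod_{i\in I}|\hat\mu_i(tT_i^*f)|^2$, shows that $\langle\xi_i,T_i^*f\rangle$ is Gaussian for $i\in I$. Since $T_i$ is injective, $T_i^*(Z^*)$ is $\tau$-dense in $X^*$. The set of real Gaussian variables is closed under convergence in probability, so by Proposition \ref{tau} the variable $\langle\xi_i,u\rangle$ is Gaussian for every $u\in X^*$. $\square$

\medskip

\textbf{Proof of Theorem \ref{main}.} Condition (i) implies (ii) by Fernique's theorem. It implies (iii) by (\ref{E}), because Gaussian characteristic functionals have no zeros.

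If (iii) holds, then $\rho^{-1}(\Omega)=\{\hat\mu_{\mathbf{L}}\ne0\}$ is norm dense in $(X^*)^m$. The operator $\rho$ is bounded and has $\tau$-dense range, so $\Omega$ is $\tau$-dense in $Z^*$. Thus, under either (ii) or (iii), each index $i$ is regular or satisfies a hypothesis of Lemma \ref{key}. Put $C_i=F_i$ if $i$ is regular and $C_i=\bigcup_{k\ne i}F_{ik}$ otherwise. By Lemmas \ref{elim} and \ref{key}, $\psi_i$ is carried by $C_i$. By regularity or by (\ref{weak}), $C_i\cap H=\{0\}$.

Hence $\Psi$ is carried by $\bigcup_iC_i$ (Lemma \ref{calc}(a)) and by $H$ (Lemma \ref{elim}). By Lemma \ref{calc}(b) it is carried by $\{0\}$, and Lemma \ref{gauss} gives (i). $\square$

\medskip

When all indices are regular, both (\ref{weak}) and (ii) hold automatically. Here are two such cases.

\begin{corollary}\label{closed}
Let $A_{ji}$ be injective bounded operators in $X$ such that one of the following holds:

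{\rm (a)} for every $i$, at least one of $A_{1i},\dots,A_{mi}$ has closed range;

{\rm (b)} $\dim N<\infty$.

\noindent If $\xi_1,\dots,\xi_n$ are $Q$-independent and $\mathbf{L}\in\mathcal{D}_{m,m-1}$, then all $\xi_i$ are Gaussian.
\end{corollary}

\textbf{Proof.} In case (a) the operator $T_i:X\to X^m$ is bounded below, so $G_i$ is closed in $X^m$ and hence in $Z$. In case (b) the preimage of $G_i$ under the quotient map $X^n\to Z$ is the sum of the $i$th coordinate subspace and $N$. This sum is closed, so $G_i$ is again closed in $Z$. In both cases $F_i\cap H=G_i\cap H=\{0\}$. $\square$

\medskip

Case (a) covers invertible coefficients, and so covers $\dim X<\infty$. Case (b) covers $n=2$ with $G_1\cap G_2=\{0\}$, for then $N=\{0\}$. Under (\ref{sep}) the variables can be treated one at a time.

\begin{theorem}\label{indiv}
Let $X$ be a real separable Banach space and let $A_{ji}$ be injective bounded operators satisfying $(\ref{sep})$. Let $\xi_1,\dots,\xi_n$ be $Q$-independent and $\mathbf{L}\in\mathcal{D}_{m,m-1}$. Then each $\xi_i$ with $\mathbf{E}\|\xi_i\|<\infty$ is Gaussian. The number of non-Gaussian $\xi_i$ is either zero or at least three.
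\end{theorem}

\textbf{Proof.} We have $F_{ik}=\{0\}$ for $i\ne k$, so the first assertion follows from Lemmas \ref{key} and \ref{gauss}. For the second, suppose after renumbering that $\xi_i$ is Gaussian for all $i\ge3$. For these $i$ we have $\hat\nu_i(u)=\exp(-\mathrm{Var}\langle\xi_i,u\rangle)$, and the exponent is a continuous polynomial. Dividing (\ref{E}) by these factors gives an equation of the same form for $\nu_1,\nu_2$ and the first two columns. The proof of (ii)$\Rightarrow$(i), and hence that of Corollary \ref{closed}, uses the joint distribution only through (\ref{E}). Since $G_1\cap G_2=\{0\}$, case (b) applies to the new equation, and $\xi_1,\xi_2$ are Gaussian. $\square$

\medskip

It remains to decide whether non-Gaussian variables can occur at all under (\ref{sep}). They can, and both the first moment and the number three in Theorem \ref{indiv} are sharp.

\begin{theorem}\label{example}
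Let $X$ be an infinite-dimensional real separable Banach space, $m\ge2$ and $n\ge3$. Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\Phi(t)=o(t)$ as $t\to\infty$. Then there exist injective bounded operators $A_{ji}$ satisfying $(\ref{sep})$ and independent random variables $\xi_1,\dots,\xi_n$ in $X$ such that $\mathbf{E}\Phi(\|\xi_i\|)<\infty$ for all $i$, the forms $L_1,\dots,L_m$ are mutually independent, and none of the $\xi_i$ is Gaussian.
\end{theorem}

For $\Phi(t)=t/\log(e+t)$ the variables have all moments of order less than one. The construction rests on the following one-dimensional fact, which is proved in the Appendix.

\begin{proposition}\label{copy}
Let $\Phi$ be a continuous nondecreasing concave function on $[0,\infty)$ with $\Phi(0)=0$ and $\Phi(t)=o(t)$ as $t\to\infty$. Let $a$ be a real random variable with $\mathbf{E}\Phi(|a|)<\infty$, and let $\varepsilon>0$. Then there exist $\delta>0$ and a Markov kernel $(P_x)_{x\in\mathbb{R}}$ on $\mathbb{R}$ such that
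$$\hat P_x(t)=\hat P_0(t)\quad(x\in\mathbb{R},\ |t|\le\delta),\qquad \mathbf{E}\int\Phi(|y-a|)\,P_a(dy)<\varepsilon.$$
\end{proposition}

\textbf{Proof of Theorem \ref{example}.} We build the variables coordinate by coordinate. At each step one variable contributes an approximate copy of one of its earlier coordinates, and the other variables add a noise that hides this copy. The copies make the operators injective, and the noise makes the forms independent.

\smallskip

\textit{1. Preparation.} Choose constants $d_k\ge0$ with $\Phi(t)\le d_k+t/k$ for all $t\ge0$, and put $\Phi_0(t)=\inf_{k\ge1}(d_k+t/k)$. This function is continuous, concave, nondecreasing and $o(t)$. It suffices to prove the theorem for $\Phi_0(t)-\Phi_0(0)+\sqrt t$. So we assume that $\Phi$ is as in Proposition \ref{copy} and that $\Phi(t)\ge\sqrt t$. Then $\Phi$ is subadditive, and $\Phi(ct)\le(c+1)\Phi(t)$ for $c>0$.

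By Markushevich's theorem (\cite[Sec.~1.f]{LT}) there is a biorthogonal system $(e_r,e_r^*)_{r\ge1}$ in $X$ such that the $e_r^*$ separate points. We normalize it by $\|e_r^*\|=1$. Choose triples $(i_r,j_r,l_r)$, $r\ge2$, with $l_r<r$, in such a way that every triple $(i,j,l)$ with $1\le i\le n$, $1\le j\le m$, $l\ge1$ occurs infinitely often. Put $v_i=(1,i)\in\mathbb{R}^2$. Let $\beta$ be the distribution on $\mathbb{R}$ with density proportional to $y^{-4}\sin^4(y/4)$. It has a finite first moment, and $\hat\beta(t)=0$ for $|t|\ge1$.

Let $\omega_{ir}$, $1\le i\le n$, $r\ge1$, be independent and uniform on $(0,1)$. Let $\mathcal{F}_r$ be the $\sigma$-field generated by all $\omega_{is}$ with $s\le r$.

\smallskip

\textit{2. The random variables.} We define by induction real random variables $u_{ir}$, $r\ge1$, and functionals $g_{ir}\in X^*$, $r\ge2$. Each $u_{ir}$ will be a Borel function of $\omega_{i1},\dots,\omega_{ir}$, and
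\begin{equation}\label{small}
\mathbf{E}\Phi(|u_{ir}|\,\|e_r\|)\le2^{-r},\qquad r\ge2.
\end{equation}
Let $u_{i1}=\mathrm{sign}(\omega_{i1}-1/2)$. At step $r\ge2$ apply Proposition \ref{copy} to the function $\Phi(2^r\|e_r\|t)$, the variable $a_r=u_{i_rl_r}$ and $\varepsilon=2^{-r}$. We obtain a number $\delta_r$ and a kernel $(P^r_x)$. Let $a'_r$ be the quantile of $P^r_{a_r}$ at the level $\omega_{i_rr}$. Its conditional distribution given $\mathcal{F}_{r-1}$ is $P^r_{a_r}$. For $i=i_r$ put
$$u_{ir}=2^r(a'_r-a_r),\qquad g_{ir}=e^*_{l_r}+2^{-r}e_r^*.$$
Then (\ref{small}) holds for this $i$. For $i\ne i_r$ let $b_{ir}$ be the quantile of $\beta$ at the level $\omega_{ir}$, and put
$$u_{ir}=\sigma_rb_{ir},\qquad g_{ir}=\frac{2n}{\delta_r\sigma_r}\,e_r^*.$$
Here $\sigma_r>0$ is taken so small that (\ref{small}) holds, which is possible by dominated convergence.

By (\ref{small}) and the inequality $\Phi(t)\ge\sqrt t$, the series
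$$\xi_i=\sum_{r\ge1}u_{ir}e_r$$
converges absolutely almost surely. Subadditivity and continuity of $\Phi$ give $\mathbf{E}\Phi(\|\xi_i\|)<\infty$. The variable $\xi_i$ depends only on $(\omega_{ir})_{r\ge1}$, so $\xi_1,\dots,\xi_n$ are independent. None of them is Gaussian, because $\langle\xi_i,e_1^*\rangle$ takes each of the values $\pm1$ with probability $1/2$.

\smallskip

\textit{3. An independent sequence.} For $r\ge2$ consider the $\mathcal{F}_r$-measurable vector
$$\zeta_r=a'_rv_{i_r}+\frac{2n}{\delta_r}\sum_{i\ne i_r}b_{ir}v_i.$$
By biorthogonality, $\zeta_r=\sum_{i=1}^n\langle\xi_i,g_{ir}\rangle v_i$ almost surely. For $t=(t_1,t_2)\in\mathbb{R}^2$ we have
\begin{equation}\label{cond}
\mathbf{E}\big[e^{\mathrm{i}\,t\cdot\zeta_r}\,\big|\,\mathcal{F}_{r-1}\big]=\hat P^r_{a_r}(t\cdot v_{i_r})\prod_{i\ne i_r}\hat\beta\Big(\frac{2n}{\delta_r}\,t\cdot v_i\Big).
\end{equation}
Suppose that the product over $i\ne i_r$ is not zero. Since $n\ge3$, the inequality $|t\cdot v_i|\le\delta_r/(2n)$ then holds for two different indices $i$. Subtracting, we get $|t_2|\le\delta_r/n$, and hence
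$$|t\cdot v_{i_r}|\le\frac{\delta_r}{2n}+(n-1)\frac{\delta_r}{n}<\delta_r.$$
So for every $t$ we may replace $\hat P^r_{a_r}$ by $\hat P^r_0$ in (\ref{cond}), and the right-hand side is not random. Therefore $\zeta_r$ is independent of $\mathcal{F}_{r-1}$, and $\zeta_2,\zeta_3,\dots$ are mutually independent.

\smallskip

\textit{4. The operators.} Define $J_r:\mathbb{R}^2\to X$ by $J_r(y_1,y_2)=y_1e_{2r-1}+y_2e_{2r}$. Choose $c_r>0$ such that $c_r\|g_{ir}\|\,\|J_rv_i\|\le2^{-r}$ for all $i$. Then
$$A_{ji}x=\sum_{r\ge2:\ j_r=j}c_r\langle x,g_{ir}\rangle J_rv_i$$
is a bounded, and even compact, operator in $X$.

Let $A_{ji}x=0$. Applying $e^*_{2r-1}$, we get $\langle x,g_{ir}\rangle=0$ whenever $j_r=j$. Fix $l$. For the infinitely many $r$ with $(i_r,j_r,l_r)=(i,j,l)$ this gives $|\langle x,e_l^*\rangle|\le2^{-r}\|x\|$. Thus $\langle x,e_l^*\rangle=0$ for all $l$, and $x=0$. So $A_{ji}$ is injective.

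The range of $A_{ji}$ lies in the closed subspace
$$X_i=\{x\in X:\ \langle x,e^*_{2r}\rangle=i\,\langle x,e^*_{2r-1}\rangle\ \mbox{for all }r\ge1\},\qquad i=1,\dots,n.$$
Hence $\overline{G_i}\subset X_i^m$. For $i\ne k$ all functionals $e_r^*$ vanish on $X_i\cap X_k$, so $X_i\cap X_k=\{0\}$ and (\ref{sep}) holds. Finally,
$$L_j=\sum_{r\ge2:\ j_r=j}c_rJ_r\zeta_r\quad\mbox{almost surely}.$$
The forms are functions of disjoint parts of the independent sequence $(\zeta_r)$, so they are mutually independent. $\square$

\medskip

A vector with mutually independent components belongs to $\mathcal{D}_{m,m-1}$. So Corollary \ref{closed} and Theorem \ref{example} give the following description.

\begin{corollary}\label{answer}
Fix a real separable Banach space $X$ and $m,n\ge2$. The following are equivalent:

{\rm (a)} for all injective bounded $A_{ji}$ satisfying $(\ref{sep})$ and all independent $\xi_1,\dots,\xi_n$ in $X$, the condition $\mathbf{L}\in\mathcal{D}_{m,m-1}$ implies that all $\xi_i$ are Gaussian;

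{\rm (b)} $\dim X<\infty$ or $n=2$.

\noindent The same is true with $Q$-independence in place of independence.
\end{corollary}

\begin{remark}\label{gap}
{\rm The gap in the proof of \cite[Theorem 2.2]{M22} is the passage from equation (19) to equation (20) of that paper. Equation (19) is obtained by taking logarithms in a ball, so its arguments and steps range only over images of balls under operators with dense range. Such an image need not be dense in any ball, as compact operators show. If the characteristic functionals have no zeros, the logarithms exist everywhere and this difficulty does not arise.}
\end{remark}

\section{Appendix}

\subsection{Proof of Proposition \ref{copy}}

Take a real Schwartz function $K$ such that $\hat K(t)=\int e^{\mathrm{i}ty}K(y)\,dy=1$ for $|t|\le1$. The function $w(y)=\max_{|s|\le1}|K'(y-s)|$ is continuous and decreases faster than any power of $|y|$. Choose $\lambda>0$ such that $\mathbf{E}[\Phi(|a|);\,|a|>\lambda]<\varepsilon/2$. Let $\delta\in(0,1]$ be so small that
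$$\lambda\delta\le1,\qquad \theta:=\lambda\delta\int w(y)\,dy\le1.$$
For $|x|\le\lambda$ put
$$p_x(y)=\lambda\delta^2w(\delta y)+(1-\theta)\,\delta\,\big(K(\delta y)-K(\delta y-\delta x)\big).$$
By the mean value theorem, $|K(\delta y)-K(\delta y-\delta x)|\le\lambda\delta\,w(\delta y)$. Hence
\begin{equation}\label{px}
0\le p_x(y)\le2\lambda\delta^2w(\delta y),\qquad \int p_x(y)\,dy=\theta.
\end{equation}
For $|x|\le\lambda$ let $P_x$ be the sum of an atom of mass $1-\theta$ at $x$ and the measure with density $p_x$. For $|x|>\lambda$ put $P_x=P_0$. This defines a Markov kernel. If $|x|\le\lambda$ and $|t|\le\delta$, then
$$\hat P_x(t)=(1-\theta)e^{\mathrm{i}tx}+\lambda\delta\,\hat w(t/\delta)+(1-\theta)(1-e^{\mathrm{i}tx})=1-\theta+\lambda\delta\,\hat w(t/\delta).$$
This does not depend on $x$, which proves the first property.

For the second, put
$$\kappa(\delta)=2\lambda\int\delta\,\Phi(\lambda+|s|/\delta)\,w(s)\,ds.$$
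By (\ref{px}), the integral $\int\Phi(|y-x|)\,P_x(dy)$ is at most $\kappa(\delta)$ for $|x|\le\lambda$. By subadditivity of $\Phi$, it is at most $\Phi(|x|)+\kappa(\delta)$ for $|x|>\lambda$. Therefore
$$\mathbf{E}\int\Phi(|y-a|)\,P_a(dy)<\varepsilon/2+\kappa(\delta).$$
Since $\Phi(t)=o(t)$, the quantity $\delta\,\Phi(\lambda+|s|/\delta)$ tends to zero as $\delta\to0$ and is bounded by a constant multiple of $1+\lambda+|s|$. By dominated convergence, $\kappa(\delta)<\varepsilon/2$ for small $\delta$. $\square$

\subsection{An application to locally compact Abelian groups}

Feldman asked in \cite[Remark 1]{Fe} whether the separation condition can be removed from his group analogue of the Kagan theorem when the coefficients are topological automorphisms. The argument of Lemma \ref{calc} shows that it can. We use the definitions of \cite{Fe}.

\begin{proposition}
Let $X$ be a second countable locally compact Abelian group with no subgroup topologically isomorphic to the circle, and let $A_{ji}$ be topological automorphisms of $X$. If $\xi_1,\dots,\xi_n$ are independent, their characteristic functions have no zeros, and $\mathbf{L}\in\mathcal{D}_{m,m-1}$, then all $\xi_i$ are Gaussian.
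\end{proposition}

\textbf{Proof.} Let $Y$ be the character group of $X$. The function $\Psi=\log|\hat\mu_{\mathbf{L}}|^2$ is defined on the whole of $Y^m$, and we now use lists of subgroups of $Y^m$. By (\ref{D}), $\Psi$ is annihilated by the list of coordinate subgroups $(V_1,\dots,V_m)$. By independence, it is annihilated by $(K_1,\dots,K_n)$, where $K_i$ is the kernel of $(y_1,\dots,y_m)\mapsto\sum_jA_{ji}^*y_j$. Each $A_{ji}^*$ is surjective, so $K_i+V_j=Y^m$. For a function defined everywhere, rule $(*)$ follows from the identity $\Delta_{h+h'}\chi(y)=\Delta_h\chi(y+h')+\Delta_{h'}\chi(y)$. The table argument of Lemma \ref{calc} now gives $\Delta_h^{mn}\Psi=0$ for all $h\in Y^m$. Hence
$$\prod_{i=1}^n|\hat\mu_i(A_{1i}^*y)|^2=e^{\Psi(y,0,\dots,0)}$$
is the exponential of a continuous polynomial on $Y$. On the groups considered, a distribution with such a characteristic function is Gaussian, and so are its convolution factors (\cite[Lemmas 4 and 5]{Fe}). Thus each $A_{1i}\xi_i$, and with it each $\xi_i$, is Gaussian. $\square$

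\end{document}
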